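# Interpolated coherence: A remainder term for the logarithmic coherence bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rana, Parashar, Winter and Lewenstein proved that the distillable coherence $C_r$ is at most the logarithmic coherence $\log_2(1+C_{\ell_1})$. For every finite-dimensional state we strengthen this to $C_r+\Gamma\le C_\star\le\log_2(1+C_{\ell_1})$. The remainder $\Gamma\geq0$ is explicit, and it vanishes only for direct sums of pure states. The middle term $C_\star$ is an additive, convex coherence monotone defined by a variational formula on one copy. It equals the smallest exponential growth rate of the $\ell_1$ norm of matrices, not necessarily positive, that approximate $\rho^{\otimes n}$ in trace norm. Each of the two gaps in $C_r\le C_\star\le\log_2(1+C_{\ell_1})$ can be arbitrarily large. As a consequence, a finite-dimensional maximally correlated state is asymptotically reversible under PPT or non-entangling operations only if it is a direct sum of pure states. In particular, irreversibility occurs already for two qubits.

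## I. Introduction

The resource theory of coherence [1] fixes a basis $\{|j\rangle\}_{j=1}^d$ and regards the diagonal states as free. Some of its monotones describe the conversion of many copies of a state, while others can be read off from the matrix entries. We will use

$$
\begin{aligned}
C_r(\rho)&=S(\operatorname{diag}\rho)-S(\rho),&
C_f(\rho)&=\min_{\rho=\sum_a q_a|\psi_a\rangle\langle\psi_a|}\ \sum_a q_aC_r(|\psi_a\rangle),\\
C_{\ell_1}(\rho)&=\sum_{j\ne k}|\rho_{jk}|,&
C_{\log}(\rho)&=\log_2[1+C_{\ell_1}(\rho)],
\end{aligned}\tag{1}
$$

where $S$ is the von Neumann entropy in bits. All dimensions in this paper are finite. Winter and Yang [2] identified $C_r$ with the distillable coherence and $C_f$ with the coherence cost. They also showed that $C_r(\rho)=C_f(\rho)$ iff $\rho$ is a mixture of pure states supported on disjoint sets of basis vectors. We call such a direct sum of pure states *block-pure*.

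The two kinds of monotones were connected by Rana, Parashar, Winter and Lewenstein [3, Theorem 7], who proved

$$
C_r(\rho)\le\log_2[1+C_R(\rho)]\le C_{\log}(\rho). \tag{2}
$$

Here $C_R$ is the robustness of coherence [4], the least $s$ such that $\rho\le(1+s)\delta$ for a diagonal state $\delta$. The resulting analogy between $C_{\log}$ and the logarithmic negativity was developed in Ref. [5]. The middle term of Eq. (2), and the Rényi quantities below it, were studied in Refs. [6, 7].

There are two evident ways to sharpen $C_r\le C_{\log}$, and both are limited. One is to replace the logarithm by a smaller function of $C_{\ell_1}$, as in the inequality $C_r\le C_{\ell_1}$ proposed in Ref. [8]. Maximally coherent states saturate Eq. (2) at every integer value of $C_{\ell_1}$, so a nondecreasing replacement gains at most one bit. On $\rho^{\otimes n}$ its gain per copy tends to zero. The other way is to refine the first inequality of Eq. (2). That inequality, however, is already saturated by some states that are not block-pure (Sec. V).

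Our aim is an improvement that grows with the number of copies and survives small errors. We construct a monotone $C_\star$ and an explicit remainder $\Gamma$ such that all states satisfy

$$
C_r(\rho)+\Gamma(\rho)\le C_\star(\rho)\le\min\{C_{\log}(\rho),C_f(\rho)\}, \tag{3}
$$

with $\Gamma(\rho)>0$ unless $\rho$ is block-pure. We also show that $C_\star$ is exactly what remains of $C_{\log}$ per copy when $\rho^{\otimes n}$ may be replaced by any nearby matrix.

The closest earlier work is the tempered negativity of Lami and Regula [9]. It gives an error-tolerant lower bound on the negativity by controlling two norms of a single operator. Its coherence version is trivial for states of full rank. We instead impose the two norm conditions on opposite edges of a strip, along an analytic family of operators. The tools for this are classical: Calderón's complex interpolation [10] and Hirschman's form of the three-lines theorem [11]. Differentiating an interpolation inequality at an endpoint is familiar from entropic uncertainty relations [12]. The use of Hirschman's theorem to produce remainder terms comes from Refs. [13, 14].

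We first introduce $C_\star$, then treat pure states and arbitrary states. Examples and an application to entanglement follow. The longer proofs are in the appendices.

## II. Interpolated coherence: a strong monotone which is additive and convex

We write $\|Z\|$ for the operator norm, $\|Z\|_{\rm tr}$ for the trace norm, and $\|Z\|_{\ell_1}=\sum_{j,k}|Z_{jk}|$. Thus $C_{\log}(\rho)=\log_2\|\rho\|_{\ell_1}$.

A function on the strip $0\le\operatorname{Re}z\le1$ is *admissible* if it is bounded, continuous, and analytic in the interior. An admissible $d\times d$ matrix function $X$ is a *witness* if

$$
\|X(it)\|\le1\quad\text{and}\quad\max_{j,k}|X_{jk}(1+it)|\le1\qquad\text{for all }t\in\mathbb R .
$$

For $0<\theta<1$ define

$$
\|Z\|_{[\theta]}:=\sup_{X\ \text{witness}}\big|\operatorname{Tr}[ZX(\theta)]\big|,\qquad
C_\star(\rho):=\inf_{0<\theta<1}\frac1\theta\log_2\|\rho\|_{[\theta]}. \tag{4}
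$$

We call $C_\star$ the *interpolated coherence*.

We need two known results. The first is the duality theorem for complex interpolation [10]. For the pair of norms $\|\cdot\|_{\rm tr}$, $\|\cdot\|_{\ell_1}$ it states that

$$
\|Z\|_{[\theta]}=\inf_F\ \max\Big\{\sup_t\|F(it)\|_{\rm tr},\ \sup_t\|F(1+it)\|_{\ell_1}\Big\}, \tag{5}
$$

where $F$ runs over admissible matrix functions with $F(\theta)=Z$.

The second concerns the measures

$$
d\mu_0=\frac{\sin\pi\theta\;dt}{2(\cosh\pi t-\cos\pi\theta)},\qquad
d\mu_1=\frac{\sin\pi\theta\;dt}{2(\cosh\pi t+\cos\pi\theta)},
$$

which have masses $1-\theta$ and $\theta$. Every admissible scalar function $f$ obeys the Poisson formula and Hirschman's inequality [11]:

$$
f(\theta)=\int f(it)\,d\mu_0+\int f(1+it)\,d\mu_1, \tag{6}
$$

$$
\ln|f(\theta)|\le\int\ln|f(it)|\,d\mu_0+\int\ln|f(1+it)|\,d\mu_1. \tag{7}
$$

Bounding the integrands in Eq. (7) by their suprema gives the three-lines theorem.

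**Proposition 1.** *Let $Z$ be a $d\times d$ matrix, $Z'$ any square matrix, and $\rho$ a state.*

*(a) $|\operatorname{Tr}Z|\le\|Z\|_{[\theta]}\le\|Z\|_{\rm tr}^{1-\theta}\|Z\|_{\ell_1}^{\theta}\le d^{\theta}\|Z\|_{\rm tr}$.*

*(b) $\|Z\otimes Z'\|_{[\theta]}=\|Z\|_{[\theta]}\|Z'\|_{[\theta]}$.*

*(c) $\theta^{-1}\log_2\|\rho\|_{[\theta]}$ is nondecreasing in $\theta$.*

*Consequently $C_\star$ is additive on tensor products, $0\le C_\star\le C_{\log}$, and*

$$
C_\star(\rho)=\lim_{\theta\downarrow0}\frac{\log_2\|\rho\|_{[\theta]}}{\theta}=\lim_{\theta\downarrow0}\frac{\|\rho\|_{[\theta]}-1}{\theta\ln2}. \tag{8}
$$

Proof: (a) The constant function $\mathbb 1$ is a witness, which gives the first inequality. The second is the three-lines theorem for $\operatorname{Tr}[ZX(z)]$. The third follows from $\|Z\|_{\ell_1}\le d\,(\operatorname{Tr}Z^\dagger Z)^{1/2}\le d\|Z\|_{\rm tr}$.

(b) Tensor products of witnesses are witnesses, which gives "$\ge$". Tensor products of the functions $F$ in Eq. (5) give "$\le$".

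(c) Vertical translates of a witness $X$ are witnesses, so $|\operatorname{Tr}[\rho X(\theta+it)]|\le\|\rho\|_{[\theta]}$. Also $|\operatorname{Tr}[\rho X(it)]|\le1$. For $\theta'<\theta$, the three-lines theorem on $0\le\operatorname{Re}z\le\theta$ gives $\|\rho\|_{[\theta']}\le\|\rho\|_{[\theta]}^{\theta'/\theta}$.

The two limits in Eq. (8) agree because $1\le\|\rho\|_{[\theta]}\le d^\theta$. ∎

The next result gives the meaning of $C_\star$.

**Theorem 2.** *For every state $\rho$,*

$$
C_\star(\rho)=\inf\Big\{\liminf_{n\to\infty}\frac1n\log_2\|Z_n\|_{\ell_1}\ :\ \|Z_n-\rho^{\otimes n}\|_{\rm tr}\to0\Big\}, \tag{9}
$$

*where the $Z_n$ are arbitrary $d^n\times d^n$ matrices. Every rate above $C_\star(\rho)$ is achievable with exponentially small error. Conversely, if $n\ge2$ and $\|Z-\rho^{\otimes n}\|_{\rm tr}\le\epsilon$, then*

$$
2^{C_\star(\rho)}\le(1+\epsilon)\|Z\|_{\ell_1}^{1/n}+\epsilon d. \tag{10}
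$$

Proof: Take $\theta=1/n$. By Eq. (4), Proposition 1(b) and the triangle inequality,

$$
2^{C_\star(\rho)}\le\|\rho\|_{[1/n]}^{\,n}=\|\rho^{\otimes n}\|_{[1/n]}\le\|Z\|_{[1/n]}+\|\rho^{\otimes n}-Z\|_{[1/n]} .
$$

Proposition 1(a), in dimension $d^n$, bounds the last two terms by $(1+\epsilon)\|Z\|_{\ell_1}^{1/n}$ and $\epsilon d$. This proves Eq. (10), and hence "$\le$" in Eq. (9).

Now let $r>C_\star(\rho)$. By Eq. (5) there are $\theta$ and an admissible $F$ with $F(\theta)=\rho$ whose two boundary norms are at most $\eta\,2^{\theta r}$, for some $\eta<1$. The function $\tilde F(z)=2^{r(z-\theta)}F(z)$ satisfies

$$
\tilde F(\theta)=\rho,\qquad\|\tilde F(it)\|_{\rm tr}\le\eta,\qquad\|\tilde F(1+it)\|_{\ell_1}\le2^r .
$$

Put $Z_n=\int\tilde F(1+it)^{\otimes n}d\mu_1$. Then $\|Z_n\|_{\ell_1}\le2^{nr}$. By Eq. (6), $\rho^{\otimes n}-Z_n=\int\tilde F(it)^{\otimes n}d\mu_0$, and this has trace norm at most $\eta^n$. ∎

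The logarithmic coherence is a strong monotone but is not convex [3]. Passing to $C_\star$ restores convexity.

**Proposition 3.** *$C_\star$ is convex and does not increase on average under selective incoherent operations. Moreover, $C_\star(\rho_{12})\ge C_\star(\rho_1)+C_\star(\rho_2)$ for every bipartite state $\rho_{12}$, taken in the product basis.*

The proof is in Appendix A.

## III. Pure states

For a pure state, $C_r$ and $C_{\log}$ are the Rényi entropies of orders $1$ and $1/2$ of the diagonal [3]. They differ unless the nonzero diagonal entries are all equal. With $C_\star$ this loss disappears.

**Proposition 4.** *All pure states satisfy $C_\star(|\psi\rangle)\le C_r(|\psi\rangle)$. Hence $C_\star\le C_f$ for all states, and $C_\star\le C_r$ for block-pure states.*

Proof: Fix $\delta>0$. Project $|\psi\rangle^{\otimes n}$ onto the basis strings that are typical for the distribution $|\langle j|\psi\rangle|^2$. There are at most $2^{n[C_r(|\psi\rangle)+\delta]}$ of them, and the resulting vector $|\phi_n\rangle$ has norm tending to one. By the Cauchy–Schwarz inequality, $Z_n=|\phi_n\rangle\langle\phi_n|$ satisfies $\|Z_n\|_{\ell_1}\le2^{n[C_r(|\psi\rangle)+\delta]}$. Theorem 2 gives the first claim, and convexity gives $C_\star\le C_f$. For a block-pure state $\rho=\bigoplus_aq_a|\psi_a\rangle\langle\psi_a|$ we have $C_r(\rho)=\sum_aq_aC_r(|\psi_a\rangle)\ge C_f(\rho)$. ∎

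We show next that $C_\star=C_r$ for block-pure states and for no others.

## IV. Arbitrary states

We may assume that $p_j:=\rho_{jj}>0$ for all $j$. Indeed, deleting zero rows and columns of $\rho$ changes none of our quantities, because witnesses can be restricted to principal submatrices or padded with zeros.

Let $D=\operatorname{diag}\rho$ and $R=D^{-1/2}\rho D^{-1/2}$. Let $P$ project onto the support of $\rho$, and put $Q=\mathbb 1-P$. Powers of $\rho$ are taken on its support, so that $\rho^0=P$. Define

$$
\Lambda(Z)_{jk}=|R_{jk}|^2Z_{jk}.
$$

The matrix $(|R_{jk}|^2)$ has unit diagonal and is positive semidefinite by the Schur product theorem. Thus $\Lambda$ is a unital channel. For $0\le s\le1$ set

$$
G_s(z)=\rho^z-s\,Q\Lambda(\rho^z)Q,\qquad
m_j^s(t)=\max_k\frac{|\langle j|G_s(1+it)|k\rangle|}{\sqrt{p_jp_k}} . \tag{11}
$$

The remainder is $\Gamma(\rho)=\sup_{0\le s\le1}\Gamma_s(\rho)$, where

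$$
\Gamma_s(\rho)=-\sum_jp_j\int_{-\infty}^{\infty}\beta(t)\log_2m_j^s(t)\,dt,\qquad
\beta(t)=\frac{\pi}{2(\cosh\pi t+1)} . \tag{12}
$$

The weight $\beta$ is a probability density, the same one that appears in Refs. [13, 14].

The term $s=0$ has a simple meaning. The unit vectors $|u_j\rangle=\sqrt\rho\,|j\rangle/\sqrt{p_j}$, taken with probabilities $p_j$, form an ensemble for $\rho$. Their Gram matrix is $R$, and

$$
m_j^0(t)=\max_k|\langle u_j|\rho^{it}|u_k\rangle|\le1. \tag{13}
$$

So $\Gamma_0\ge0$ measures how far the evolution $\rho^{it}$ moves these vectors away from the ensemble. The maximum in Eq. (13) factorizes on tensor products, so $\Gamma_0$ is additive. If $\rho$ has full rank, then $Q=0$ and $\Gamma=\Gamma_0$.

**Theorem 5.** *Every state $\rho$ satisfies*

$$
C_r(\rho)+\Gamma(\rho)\le C_\star(\rho)\le\min\big\{\log_2[1+C_{\ell_1}(\rho)],\,C_f(\rho)\big\}, \tag{14}
$$

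*with $\Gamma(\rho)\ge0$. The following are equivalent: (i) $\Gamma(\rho)=0$; (ii) $C_\star(\rho)=C_r(\rho)$; (iii) $\rho$ is block-pure.*

The upper bounds are contained in Propositions 1 and 4. The lower bound applies Hirschman's inequality to each row separately, and is proved in Appendix B. The equivalence is proved in Appendix C.

Together with Theorem 2, this shows that any states $\sigma_n$ with $\|\sigma_n-\rho^{\otimes n}\|_{\rm tr}\to0$ obey

$$
C_r(\rho)+\Gamma(\rho)\le\liminf_{n\to\infty}\frac1n\log_2[1+C_{\ell_1}(\sigma_n)]. \tag{15}
$$

The bound $C_r\le C_{\log}$ of Ref. [3] is recovered by taking $\sigma_n=\rho^{\otimes n}$ and dropping $\Gamma$.

We can also say exactly when $C_\star$ fails to improve on $C_{\log}$.

**Proposition 6.** *$C_\star(\rho)=C_{\log}(\rho)$ iff there is a Hermitian matrix $W$ with*

$$
\max_{j,k}|W_{jk}|\le1,\qquad\|W\|=\operatorname{Tr}[\rho W]=1+C_{\ell_1}(\rho). \tag{16}
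$$

*In particular, $C_\star(\rho)<C_{\log}(\rho)$ whenever $0<C_{\ell_1}(\rho)<1$. Every nondiagonal state of full rank satisfies $C_r<C_\star<C_{\log}$.*

The proof is in Appendix D. The requirement $\|W\|=\operatorname{Tr}[\rho W]$ is the tempering condition of Ref. [9].

## V. Qubit case and two further examples

A qubit state is block-pure only if it is pure or diagonal, so every other qubit state has $\Gamma>0$. For a concrete value take

$$
\rho=\frac12\begin{pmatrix}1&b\\b&1\end{pmatrix},\qquad0<b<1,\qquad\kappa=\ln\frac{1+b}{1-b}.
$$

With $\lambda_\pm=(1\pm b)/2$, Eq. (11) gives

$$
m_j^0(t)^2=\max_\pm\big|\lambda_+^{1+it}\pm\lambda_-^{1+it}\big|^2=1-\frac{1-b^2}{2}\big(1-|\cos\kappa t|\big).
$$

We use $-\ln(1-x)\ge x$, the bound $1-|\cos y|\ge(1-\cos2y)/4$, and the Fourier transform $\int\beta(t)\cos(\xi t)\,dt=\xi/\sinh\xi$. They yield

$$
C_\star(\rho)-C_r(\rho)\ge\Gamma(\rho)\ge\frac{1-b^2}{16\ln2}\Big(1-\frac{2\kappa}{\sinh2\kappa}\Big)>0. \tag{17}
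$$

The remainder can account for the whole difference between $C_r$ and $C_{\log}$. Let $J$ be the $3\times3$ matrix of ones and $\rho=(\mathbb 1-J/3)/2$. This qutrit state underlies the example of Ref. [9]. It has $C_r=\log_2\frac32$ and $C_{\log}=1$. Since $\rho\le\frac32\cdot\frac{\mathbb 1}{3}$, it saturates the first inequality of Eq. (2).

Here $Q=J/3$, the off-diagonal entries of $R$ are $-1/2$, and $Q\Lambda(R)Q=J/4$. Hence $3G_1(1+it)=2^{-it}(R-J/4)$, and all entries of this matrix have modulus $3/4$. Therefore $\Gamma_1=\log_2\frac43$, and

$$
C_r(\rho)+\Gamma(\rho)=C_\star(\rho)=C_{\log}(\rho).
$$

Finally, the three quantities can be far apart. Let $U$ be the $N\times N$ unitary Fourier matrix, with $N\ge2$, and put

$$
V=\begin{pmatrix}0&U\\U^\dagger&0\end{pmatrix},\qquad\rho=\frac{\mathbb 1+bV}{2N},\qquad0<b<1. \tag{18}
$$

These states have full rank. They are noisy versions of the matrices that define flower states [15]. They have $C_r=1-H_2(\frac{1-b}2)\le1$ and $C_{\log}=\log_2(1+b\sqrt N)$, where $H_2$ is the binary entropy.

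**Proposition 7.** *Let $q=(1-\sqrt{1-b^2})/2$. The state in Eq. (18) satisfies*

$$
q\log_2N-\log_2\frac{N+1}{N-1}\le C_\star(\rho)\le C_f(\rho)\le q\log_2N+H_2(q). \tag{19}
$$

The proof is in Appendix E. Since $0<q<1/2$, both $C_\star-C_r$ and $C_{\log}-C_\star$ grow like $\log N$ at fixed $b$.

## VI. Relevance

To a state $\rho$ one associates the maximally correlated state $\hat\rho=\sum_{j,k}\rho_{jk}|jj\rangle\langle kk|$, whose logarithmic negativity is $C_{\log}(\rho)$ [3]. Because our inequality tolerates errors, it bounds the cost of preparing $\hat\rho$.

Let $\mathcal O$ be any class of bipartite channels that contains all local operations with classical communication (LOCC), and whose members map separable states to states with positive partial transpose (PPT). Examples are LOCC itself, PPT operations and non-entangling operations. Let $E_d^{\mathcal O}$ and $E_c^{\mathcal O}$ be the distillable entanglement and the entanglement cost under $\mathcal O$. Both are measured in ebits per copy, with trace-norm error tending to zero.

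**Theorem 8.** *For every such class $\mathcal O$ and every state $\rho$,*

$$
E_d^{\mathcal O}(\hat\rho)=C_r(\rho),\qquad C_r(\rho)+\Gamma(\rho)\le C_\star(\rho)\le E_c^{\mathcal O}(\hat\rho)\le C_f(\rho). \tag{20}
$$

*Hence $E_d^{\mathcal O}(\hat\rho)=E_c^{\mathcal O}(\hat\rho)$ iff $\rho$ is block-pure.*

The proof is in Appendix F. The value of $E_d^{\mathcal O}$ and the upper bound on $E_c^{\mathcal O}$ follow from standard arguments [16–18]. Our contribution is the lower bound on the cost.

When the preparation is restricted to LOCC, the classification is known [2, 19, 20]. Wang and Duan [21] established irreversibility under PPT operations, and Lami and Regula [9] established it under non-entangling operations. Strong-converse versions appear in Ref. [22], and noiseless flower states are treated in Ref. [15]. See also Refs. [23, 24] for recent work on entanglement cost and reversibility.

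Theorem 8 decides the question for all finite-dimensional maximally correlated states, and shows that the larger classes make no additional one reversible. For instance, Eq. (17) bounds the irreversibility gap of a mixture of two Bell states with weights $(1\pm b)/2$. Proposition 7 fixes the cost of the noisy flower states to within $1+\log_2\frac{N+1}{N-1}$ ebits.

The tempered negativity gives no information in these two cases. It optimizes over Hermitian $W$ with $\|W^{T_B}\|\le1$ and $\|W\|=\operatorname{Tr}[\hat\rho W]$, where $T_B$ is the partial transpose. If $\rho$ has full rank, then $|jj\rangle$ lies in the support of $\hat\rho$, which forces $\|W\|=\langle jj|W^{T_B}|jj\rangle\le1$.

## VII. Discussion and conclusion

The difference $C_{\log}-C_r$ splits into two additive parts. The part $C_{\log}-C_\star$ is removed by an exponentially small perturbation of $\rho^{\otimes n}$. The part $C_\star-C_r$ cannot be reduced by any vanishing perturbation. It is at least $\Gamma$, and it is positive exactly when distillation and formation of coherence have different rates.

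Two questions remain open here. First, the matrices that achieve Eq. (9) need not be positive. The lower bound (15) holds for states, but we have not shown that states achieve the rate $C_\star$, nor that $C_\star(\rho)$ equals the PPT cost of $\hat\rho$. Second, $C_\star-C_r$ and $C_f-C_r$ vanish on the same states. We do not know whether their ratio is bounded below by a positive universal constant.

## Appendix A: Proof of Proposition 3

Convexity follows from the second limit in Eq. (8), since norms are convex.

Let $\{A_a\}$ be the Kraus operators of an incoherent operation. Thus $\sum_aA_a^\dagger A_a=\mathbb 1$ and $A_a|j\rangle=c_{aj}|f_a(j)\rangle$ for some maps $f_a$ of the basis labels, with $\sum_a|c_{aj}|^2=1$. Write $A_a\rho A_a^\dagger=q_a\rho_a$ with normalized $\rho_a$.

Given witnesses $X_a$, put $X=\sum_aA_a^\dagger X_aA_a$. This is the compression of $\bigoplus_aX_a$ by an isometry, so $\|X(it)\|\le1$. Also
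$$|X_{jk}(1+it)|\le\sum_a|c_{aj}c_{ak}|\le1.$$
Hence $X$ is a witness. Optimizing each $X_a$, including its phase, gives $\sum_aq_a\|\rho_a\|_{[\theta]}\le\|\rho\|_{[\theta]}$. Equation (8) then gives $\sum_aq_aC_\star(\rho_a)\le C_\star(\rho)$.

For the last claim, note that if $X$ is a witness, so is $[X(z)+X(\bar z)^\dagger]/2$. Therefore $\|\rho_a\|_{[\theta]}$, for $a=1,2$, is the supremum of $\operatorname{Tr}[\rho_aB_a]$ over Hermitian values $B_a=X_a(\theta)$ of witnesses. Proposition 1(a) implies $\|B_a\|\le d_a^\theta$, where $d_a$ is the dimension of system $a$. Thus $(d_1^\theta\mathbb 1-B_1)\otimes(d_2^\theta\mathbb 1-B_2)\ge0$. Taking the expectation in $\rho_{12}$ and optimizing gives

$$
\|\rho_{12}\|_{[\theta]}\ge d_2^\theta\|\rho_1\|_{[\theta]}+d_1^\theta\|\rho_2\|_{[\theta]}-(d_1d_2)^\theta .
$$

Subtract $1$, divide by $\theta\ln2$, and let $\theta\downarrow0$. The logarithms of the dimensions cancel, and the claim follows. ∎

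## Appendix B: Proof of the lower bound in Theorem 5

Fix $s\in[0,1]$ and write $G=G_s$ and $m_j=m_j^s$.

The functions $m_j$ are continuous and bounded. They are also bounded away from zero. Indeed, $G(1+it)P=\rho^{1+it}$, so row $j$ of $G(1+it)$ has Euclidean norm at least $\langle j|\rho^2|j\rangle^{1/2}\ge p_j$. Thus $\ln m_j$ is bounded, and $\Gamma_s$ is finite.

The two terms of $G(it)$ act on the ranges of $P$ and $Q$, respectively. Each has norm at most one, because a unital channel does not increase the operator norm. So the admissible function

$$
Y(z)=D^{-z/2}G(z)D^{-z/2}
$$

satisfies $\|Y(it)\|\le1$ and $\max_k|Y_{jk}(1+it)|=m_j(t)$.

Put $g_j(z)=\langle j|Y(z)\rho|j\rangle$, which is an entire function. Since $G(0)\rho=\rho G(0)=\rho$, we have $g_j(0)=p_j$. We take $\theta$ small enough that all $g_j(\theta)\neq0$.

Let $F$ be admissible with $F(\theta)=\rho$, and suppose that both boundary norms in Eq. (5) are at most $M$. The functions $f_j(z)=\langle j|Y(z)F(z)|j\rangle$ satisfy $f_j(\theta)=g_j(\theta)$ and

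$$
\sum_j|f_j(it)|\le\|Y(it)F(it)\|_{\rm tr}\le M,\qquad
\sum_j\frac{|f_j(1+it)|}{m_j(t)}\le\sum_{j,k}|F_{kj}(1+it)|\le M. \tag{B1}
$$

Applying Eq. (7) to $f_j/p_j$ gives

$$
\ln\frac{|g_j(\theta)|}{p_j}\le\int\ln\frac{|f_j(it)|}{p_j}\,d\mu_0+\int\ln\frac{|f_j(1+it)|}{p_j\,m_j(t)}\,d\mu_1+\int\ln m_j\,d\mu_1 .
$$

Multiply by $p_j$ and sum over $j$. Concavity of the logarithm gives $\sum_jp_j\ln(x_j/p_j)\le\ln\sum_jx_j$ for $x_j\ge0$. By Eq. (B1), the first two integrals therefore contribute at most $(1-\theta)\ln M$ and $\theta\ln M$. Taking the infimum over $F$ and using Eq. (5), we get

$$
\sum_jp_j\ln\frac{|g_j(\theta)|}{p_j}-\sum_jp_j\int\ln m_j\,d\mu_1\le\ln\|\rho\|_{[\theta]}. \tag{B2}
$$

Now divide by $\theta$ and let $\theta\downarrow0$. The right side tends to $C_\star(\rho)\ln2$. The first sum tends to $\operatorname{Re}\sum_jg_j'(0)=\operatorname{Re}\operatorname{Tr}[Y'(0)\rho]$, where

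$$
Y'(0)=G'(0)-\tfrac12(\ln D)G(0)-\tfrac12G(0)\ln D .
$$

Since $Q\rho=0$, we have $\operatorname{Tr}[G'(0)\rho]=\operatorname{Tr}[\rho\ln\rho]$. Hence

$$
\operatorname{Tr}[Y'(0)\rho]=\operatorname{Tr}[\rho\ln\rho]-\operatorname{Tr}[\rho\ln D]=C_r(\rho)\ln2 .
$$

Finally, the density of $\mu_1/\theta$ tends pointwise to $\beta$, and it is at most $\pi/(2\cosh\pi t)$ for $\theta\le1/2$. By dominated convergence, Eq. (B2) becomes $C_r(\rho)+\Gamma_s(\rho)\le C_\star(\rho)$. Taking the supremum over $s$ completes the proof. ∎

## Appendix C: Proof of the equality conditions in Theorem 5

We already know that $0\le\Gamma\le C_\star-C_r$. So (ii) implies (i), and (iii) implies (ii) by Proposition 4. It remains to show that (i) implies (iii). Assume $\Gamma(\rho)=0$.

*Step 1: each $|u_j\rangle$ is an eigenvector of $\rho$.* Since $\Gamma_0=0$, Eq. (13) and continuity give $m_j^0(t)=1$ for all $j$ and $t$. Fix $j$. There are finitely many indices $k$, so one of them satisfies $|\langle u_j|\rho^{it}|u_k\rangle|^2=1$ for uncountably many $t$. This function of $t$ is real analytic, so it equals one identically.

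At $t=0$ we see that $|u_k\rangle$ is parallel to $|u_j\rangle$. Thus $|\langle u_j|\rho^{it}|u_j\rangle|=1$ for all $t$. This expectation is a convex combination of the phases $\lambda^{it}$, with $\lambda$ running over the distinct nonzero eigenvalues of $\rho$. The phases are distinct for small $t\ne0$, so only one of them can have nonzero weight. Therefore $\rho|u_j\rangle=\lambda_j|u_j\rangle$ for some $\lambda_j>0$.

Let $L=\sum_j\lambda_j|j\rangle\langle j|$. We have shown that $\rho^{3/2}=\rho^{1/2}L$. Hence $\rho=PL$, and taking adjoints gives $\rho=LP$. So $L$ commutes with $Q$, and $\rho^{1+it}=L^{it}\rho$. Since $L$ is diagonal, $\Lambda(L^{it}\rho)=L^{it}\Lambda(\rho)$. It follows that $G_s(1+it)=L^{it}G_s(1)$, and therefore

$$
m_j^s(t)=\max_k|R_{jk}-sT_{jk}|,\qquad T:=D^{-1/2}Q\Lambda(\rho)QD^{-1/2}\ge0. \tag{C1}
$$

*Step 2: $T=0$.* Suppose $|R_{jk}|=1$, and let $|v\rangle=|k\rangle-R_{jk}|j\rangle$. The positive matrices $R$ and $\Lambda(R)$ have the same principal submatrix on $\{j,k\}$, and both have zero expectation in $|v\rangle$. So both annihilate $|v\rangle$.

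Consequently $|w\rangle=D^{-1/2}|v\rangle$ is annihilated by $\rho$ and by $\Lambda(\rho)$. In particular $Q|w\rangle=|w\rangle$, and hence $T|v\rangle=0$. Component $j$ of this equation reads $T_{jk}=R_{jk}T_{jj}$. We conclude that

$$
|R_{jk}-sT_{jk}|=|1-sT_{jj}|\qquad\text{whenever }|R_{jk}|=1 .
$$

This includes $k=j$. All remaining indices have $|R_{jk}|<1$, so they do not attain the maximum in Eq. (C1) when $s$ is small. For sufficiently small $s>0$ we thus have

$$
\Gamma_s(\rho)=-\sum_jp_j\log_2(1-sT_{jj}).
$$

Since $\Gamma_s\le\Gamma=0$, every $T_{jj}$ vanishes. As $T\ge0$, this means $T=0$.

*Step 3: $\rho$ is block-pure.* From $T=0$ we get $\operatorname{Tr}[Q\Lambda(\rho)]=0$, so $\operatorname{Tr}[P\Lambda(\rho)]=1=\operatorname{Tr}[P\rho]$. Substituting $P=L^{-1}\rho$ gives

$$
0=\operatorname{Tr}\big[P(\rho-\Lambda(\rho))\big]=\sum_{j,k}\frac{p_jp_k}{\lambda_j}\,|R_{jk}|^2\big(1-|R_{jk}|^2\big).
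$$

All terms are nonnegative, so $|R_{jk}|\in\{0,1\}$. Any two of the vectors $|u_j\rangle$ are therefore parallel or orthogonal. Group the indices into classes of parallel vectors. Then $\rho_{jk}=\sqrt{p_jp_k}\langle u_j|u_k\rangle$ is block diagonal with blocks of rank one. ∎

## Appendix D: Proof of Proposition 6

Put $\ell=1+C_{\ell_1}(\rho)$. If $W$ satisfies Eq. (16), then $\ell^{z-1}W$ is a witness. Hence $\|\rho\|_{[\theta]}\ge\ell^\theta$ for all $\theta$, and $C_\star(\rho)=\log_2\ell$.

Conversely, suppose $C_\star(\rho)=\log_2\ell$. Then $\|\rho\|_{[1/2]}=\sqrt\ell$, so there are witnesses $X_n$ with $\operatorname{Tr}[\rho X_n(1/2)]\to\sqrt\ell$. By Proposition 1(a) and vertical translation, every witness obeys

$$
|X_{jk}(z)|\le1,\qquad\|X(z)\|\le d^{\operatorname{Re}z},\qquad|\operatorname{Tr}[\rho X(z)]|\le\ell^{\operatorname{Re}z}. \tag{D1}
$$

By Montel's theorem, a subsequence of $(X_n)$ converges in the open strip to an analytic function $X$, which also obeys Eq. (D1). Put $B(z)=\ell^{1-z}X(z)$. Then $|\operatorname{Tr}[\rho B(z)]|\le\ell$ and $\operatorname{Tr}[\rho B(1/2)]=\ell$. The maximum principle gives $\operatorname{Tr}[\rho B(z)]=\ell$ throughout the open strip.

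Consider the averages
$$B_h(\theta)=\frac1{2h}\int_{-h}^hB(\theta+it)\,dt.$$
Since $B$ is bounded, Cauchy's theorem on a rectangle gives $B_h(\theta)-B_h(1/2)=O(1/h)$. So along some sequence $h\to\infty$, the averages converge to a matrix $W$ that does not depend on $\theta$. For every $\theta\in(0,1)$ it satisfies

$$
\operatorname{Tr}[\rho W]=\ell,\qquad|W_{jk}|\le\ell^{1-\theta},\qquad\|W\|\le\ell^{1-\theta}d^\theta .
$$

Let $\theta\to1$ in the second relation and $\theta\to0$ in the third. The Hermitian part of $W$ then satisfies Eq. (16).

Now suppose that Eq. (16) holds and that $\rho_{jk}\ne0$ for some $j\ne k$. The equality $\operatorname{Tr}[\rho W]=\|\rho\|_{\ell_1}$ forces $W_{jj}=W_{kk}=|W_{jk}|=1$. This principal submatrix has norm $2$, so $\ell\ge2$. Hence Eq. (16) cannot hold when $0<C_{\ell_1}<1$.

If $\rho$ has full rank, then $\operatorname{Tr}[\rho W]=\|W\|=\ell$ forces $W=\ell\mathbb 1$. This gives $\ell=1$, so $\rho$ is diagonal. Finally, a block-pure state of full rank is diagonal. Theorem 5 therefore gives $C_r<C_\star$ for nondiagonal states of full rank. ∎

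## Appendix E: Proof of Proposition 7

The matrix $V$ is Hermitian and satisfies $V^2=\mathbb 1$. Its diagonal is zero, and each column has $N$ nonzero entries of modulus $N^{-1/2}$. Also $b=2\sqrt{q(1-q)}$ and $\operatorname{Tr}[\rho V]=b$.

The state $\rho$ is the uniform mixture of the $2N$ unit vectors $(\sqrt{1-q}\,\mathbb 1+\sqrt q\,V)|j\rangle$. Each has $C_r=H_2(q)+q\log_2N$, which proves the upper bound.

For the lower bound let $a=\sqrt{q/(1-q)}<1$, so that $b=2a/(1+a^2)$. With $w=N^{-z/2}$, define the admissible function

$$
Y(z)=\frac{(1-a^2)\mathbb 1+a(w^{-1}-w)V}{1-a^2w^2}.
$$

This matrix is normal, with eigenvalues $w^{-1}(w\pm a)/(1\pm aw)$. They have modulus one when $|w|=1$, so $\|Y(it)\|=1$.

On the line $\operatorname{Re}z=1$ we have $|w|^2=1/N$. There the diagonal entries of $Y$ have modulus at most $(1-a^2)/(1-a^2/N)\le1$. The other entries have modulus at most

$$
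\frac{a(1+1/N)}{1-a^2/N}\le c:=\frac{N+1}{N-1}.
$$

Hence $X(z)=c^{-z}Y(z)$ is a witness with $X(0)=\mathbb 1$. By Eq. (8),

$$
C_\star(\rho)\ln2\ge\frac{d}{d\theta}\operatorname{Tr}[\rho X(\theta)]\Big|_{\theta=0}=\frac{ab-a^2}{1-a^2}\ln N-\ln c=q\ln N-\ln c .\qquad∎
$$

## Appendix F: Proof of Theorem 8

Let $\Phi_K$ be the maximally entangled state of Schmidt rank $K$.

*Distillation.* The coherent information of $\hat\rho$ is $C_r(\rho)$. By the hashing inequality [17], this rate is achievable with LOCC.

For the converse, the state $\hat D=\sum_jp_j|jj\rangle\langle jj|$ is separable, and the relative entropy $S(\hat\rho\|\hat D)$ equals $C_r(\rho)$. Suppose that $\mathcal E\in\mathcal O$ satisfies $\operatorname{Tr}[\Phi_K\mathcal E(\hat\rho^{\otimes n})]\ge1-\epsilon$. The state $\mathcal E(\hat D^{\otimes n})$ is PPT, so its overlap with $\Phi_K$ is at most $\|\Phi_K^{T_B}\|=1/K$. Apply data processing to $\mathcal E$ followed by the test $\{\Phi_K,\mathbb 1-\Phi_K\}$. This gives
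$$nC_r(\rho)\ge(1-\epsilon)\log_2K-1.$$
Hence $E_d^{\mathcal O}(\hat\rho)=C_r(\rho)$.

*Upper bound on the cost.* The LOCC cost is at most the entanglement of formation [18]. Every pure-state decomposition of $\rho$ gives one of $\hat\rho$, in which the image of $|\psi\rangle$ has entanglement entropy $C_r(|\psi\rangle)$. Thus $E_c^{\mathcal O}(\hat\rho)\le C_f(\rho)$.

*Lower bound on the cost.* As in Ref. [9], we first bound the negativity of the output. For $K\geq2$, the isotropic states

$$
\sigma_-=\frac{\mathbb 1-\Phi_K}{K^2-1},\qquad\sigma_+=\frac1K\Phi_K+\Big(1-\frac1K\Big)\sigma_-
$$

are separable, since an isotropic state is separable whenever its overlap with $\Phi_K$ is at most $1/K$ [25]. We have $\Phi_K=K\sigma_+-(K-1)\sigma_-$. So any $\tau=\mathcal E(\Phi_K)$ with $\mathcal E\in\mathcal O$ satisfies $\|\tau^{T_B}\|_{\rm tr}\le2K-1$. The same bound is immediate for $K=1$.

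Suppose $\|\tau-\hat\rho^{\otimes n}\|_{\rm tr}\le\epsilon$. For basis strings $x,y$ of length $n$, define

$$
Z_{xy}=\langle xx|\tau|yy\rangle=\langle xy|\tau^{T_B}|yx\rangle .
$$

The first expression shows that $Z$ is a compression of $\tau$, so $\|Z-\rho^{\otimes n}\|_{\rm tr}\le\epsilon$. The second selects exactly one entry from each row and each column of $\tau^{T_B}$. Thus $\|Z\|_{\ell_1}=\operatorname{Tr}[\Pi\,\tau^{T_B}]$ for a unitary $\Pi$, namely a permutation matrix with suitable phases. It follows that $\|Z\|_{\ell_1}\le2K-1$.

Equation (10) now gives, for $n\ge2$,

$$
2^{C_\star(\rho)}\le(1+\epsilon)(2K-1)^{1/n}+\epsilon d .
$$

Letting $n\to\infty$ with $\epsilon\to0$ proves $E_c^{\mathcal O}(\hat\rho)\ge C_\star(\rho)$.

If $\rho$ is not block-pure, Theorem 5 gives $\Gamma(\rho)>0$, so the cost exceeds the distillable entanglement. If $\rho$ is block-pure, then $C_f(\rho)=C_r(\rho)$ and the two rates coincide. ∎
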